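\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,stmaryrd,geometry,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ent}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{tm}{Theorem}
\newtheorem{prop}[tm]{Proposition}
\newtheorem{lm}[tm]{Lemma}
\newtheorem{cor}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[tm]{Remark}

\begin{document}

\title{Relaxation time at the transition for zero-range processes with Weibull-like weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
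\maketitle

\begin{abstract}
The symmetric zero-range process with nonincreasing rates satisfying $g(k)-1\sim bk^{-\epsilon}$, $0<\epsilon<1$, is a reversible dynamics for $n$ i.i.d.\ Weibull-like random variables, of mean $\rho$ and variance $\sigma^2$, conditioned on their sum $N$. When $N=\rho n+Cn^{1/(1+\epsilon)}$, a condensate is known to appear at equilibrium as $C$ crosses a constant $C_\epsilon$. We prove that the relaxation time has a sharp transition at a smaller constant $C'_\epsilon$. On the complete graph, it is equivalent to $4\sigma^4(C'_\epsilon-C)^{-2}n^{2\epsilon/(1+\epsilon)}$ for $C<C'_\epsilon$, and its logarithm is equivalent to $\Gamma(C)n^{(1-\epsilon)/(1+\epsilon)}$ for $C>C'_\epsilon$, with $\Gamma$ positive and explicit. The function $\Gamma$ is analytic at $C_\epsilon$ and has a corner at a third constant, beyond which the condensate splits instead of evaporating. The threshold and the function $\Gamma$ are the same for all symmetric jump kernels whose inverse spectral gap is at most polynomial in $n$, in particular on tori.
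\end{abstract}

\section{Introduction}\label{sec:intro}

The zero-range process was introduced by Spitzer \cite{Spitzer} in 1970. Particles jump between $n$ sites, and a site holding $k$ of them expels one at rate $g(k)$. Evans \cite{Evans} and Grosskinsky, Sch\"utz and Spohn \cite{GSS} showed that slowly decreasing rates produce condensation: above a critical density, the excess mass gathers on one site. The invariant measure is the law of independent and identically distributed (i.i.d.) random variables conditioned on their sum, so condensation is an instance of the maximal jump principle. The speed of convergence to this measure was determined by Landim, Sethuraman and Varadhan \cite{LSV} for rates of linear growth, and by Morris \cite{Morris} for constant rates. Hermon and Salez \cite{HS} showed how to transfer such estimates from the complete graph to other graphs. For condensing processes with power-law weights, the slow motion of the condensate was described in \cite{BL,LMS} on a fixed set of sites, and in \cite{AGL17} on a large ring at supercritical density.

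For Weibull-like weights, the passage from Gaussian fluctuations to one large jump is discontinuous. This was found by A.V.\ Nagaev \cite{Nagaev} for sums, and Armend\'ariz, Grosskinsky and Loulakis \cite{AGL13} proved that the condensate of the zero-range process then appears abruptly. Brosset, Klein, Lagnoux and Petit \cite{BKLP} wrote the rate function at this transition as the minimum of an explicit function of one variable. Two constants occur in their discussion: a second local minimum is born at $C'_\epsilon$, and it becomes global at $C_\epsilon>C'_\epsilon$. The first constant leaves no trace in the rate function. We show that it is the threshold between fast and slow relaxation.

\medskip

Our setting is the following. Fix $\epsilon\in(0,1)$ and $b>0$. We assume that $g(0)=0$ and that
\begin{equation}\label{eq:rates}
g \text{ is nonincreasing on } \{1,2,\dots\}\quad\text{and}\quad g(k)-1\sim bk^{-\epsilon}\quad\text{as } k\to\infty .
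\end{equation}
The standard example is $g(k)=1+bk^{-\epsilon}$. Note that $1<g(k)\le G:=g(1)$ for $k\ge1$. Let $V(k)=\sum_{j=1}^k\log g(j)$ and let $\nu$ be the probability measure on $\N=\{0,1,\dots\}$ given by $\nu(k)=\nu(0)e^{-V(k)}$. It is Weibull-like:
\[
V(k)\sim qk^{1-\epsilon},\qquad q:=\frac{b}{1-\epsilon}.
\]
We denote its mean by $\rho$ and its variance by $\sigma^2$. Let $P_n$ be an irreducible symmetric stochastic matrix on $\ent1n$, with second largest eigenvalue $1-\gamma_n$. The process with $N=N_n\ge1$ particles lives on $\Omega_{n,N}=\{\eta\in\N^n ;\ \sum_i\eta_i=N\}$ and has generator
\[
Lf(\eta)=\sum_{i,j}g(\eta_i)P_n(i,j)\bigl(f(\eta-e_i+e_j)-f(\eta)\bigr),
\]
where $(e_i)$ is the canonical basis. It is reversible for $\pi=\mu(\,\cdot\mid\Omega_{n,N})$, where $\mu=\nu^{\otimes n}$. The relaxation time $T_n$ is the inverse of the smallest nonzero eigenvalue of $-L$. We write $T_n^*$ for its value on the complete graph, that is, for $P_n\equiv1/n$. Some statements require
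\begin{equation}\label{eq:kernel}
1/\gamma_n\le n^{O(1)},
\end{equation}
which holds for the simple random walk on a torus of any fixed dimension. We study $T_n$ as $n\to\infty$ according to the excess mass $x_n:=N-\rho n$. There are three ranges: the subcritical range $-x_n\gg n^{1/(1+\epsilon)}$, the maximal jump range $x_n\gg n^{1/(1+\epsilon)}$, and the transition between them.

Several features of the slow dynamics were predicted in the physics literature. Godr\`eche and Luck \cite{GL} argued that, at supercritical density, the condensate moves by passing through two equal halves; Theorem \ref{tm:max} confirms the resulting time scale. Chleboun and Grosskinsky \cite{CG10} studied the double-well structure at the transition, observed the switching between a fluid and a condensed phase in simulations, and estimated the lifetimes of these phases heuristically. In \cite{CG15}, for a different model whose rates depend on the size of the system, they described a competition between two ways of relocating the condensate. We find the same competition here. We are not aware of earlier rigorous asymptotics of the relaxation time under \eqref{eq:rates} when $n\to\infty$.

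Our main results are an exact equivalent of $T_n^*$ at the transition for every $C<C'_\epsilon$, and an exact equivalent of $\log T_n$, under \eqref{eq:kernel}, for every $C>C'_\epsilon$. Equilibrium estimates reveal bottlenecks, and so bound $T_n$ from below. The difficulty lies in the upper bounds, since the process is not attractive and $\nu$ is log-convex. Moreover, conditioning on a few nearly empty sites can push the others into the slow phase, which obstructs an induction on $n$. Below $C'_\epsilon$, we start from the Bochner-type identity of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. Its curvature term has the wrong sign for decreasing rates, so we keep the second-order term, as is done for continuous spins (see \cite{Ledoux}). This reduces the problem to one site fed by the others, and we bound the feeding rate by solving a Stein equation.

The results are stated in Section \ref{sec:main}. Section \ref{sec:prelim} contains the study of the function $\Gamma$, the comparison with the complete graph, and the equilibrium estimates. Fast relaxation (Theorems \ref{tm:sub} and \ref{tm:fast}) is proved in Section \ref{sec:fast}, and slow relaxation (Theorems \ref{tm:max} and \ref{tm:slow}) in Section \ref{sec:slow}.

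\section{Main results}\label{sec:main}

Assumption \eqref{eq:rates} is in force throughout. We use the scales
\[
w_n=n^{1/(1+\epsilon)},\qquad h_n=\frac{w_n}{n}=w_n^{-\epsilon},\qquad v_n=\frac{w_n^2}{n}=w_n^{1-\epsilon}=n^{(1-\epsilon)/(1+\epsilon)} .
\]
We begin with the two ranges that surround the transition.

\begin{tm}[Subcritical range]\label{tm:sub}
Assume that $\liminf N/n>0$ and $x_n/w_n\to-\infty$. Let $z_n\in(0,1)$ be such that the law proportional to $z_n^k\nu(k)$ has mean $N/n$. Then
\[
T_n^*\sim(1-\sqrt{z_n})^{-2}.
\]
If moreover $\limsup N/n<\rho$, then $T_n=\Theta(1/\gamma_n)$ for every choice of $(P_n)$.
\end{tm}

In particular, at every density in $(0,\rho)$, the relaxation time on a torus is of the order of the square of its side.

\begin{tm}[Maximal jump range]\label{tm:max}
Assume \eqref{eq:kernel}. If $x_n/w_n\to+\infty$ and $N\le n^{O(1)}$, then
\[
\lim_{n\to\infty}\frac{1}{x_n^{1-\epsilon}}\log T_n=q(2^\epsilon-1).
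\]
\end{tm}

We come to the transition, where $x_n/w_n\to C\in\R$. For $y\ge0$, set
\[
F(y)=qy^{1-\epsilon}+\frac{(C-y)^2}{2\sigma^2},\qquad F_2(y)=2^\epsilon qy^{1-\epsilon}+\frac{(C-y)^2}{2\sigma^2}.
\]
At speed $v_n$, $F(y)$ is the cost of placing $yw_n$ particles on one site and spreading the others, and $F_2(y)$ is the cost when these $yw_n$ particles are shared equally between two sites. For $C>0$, the rate function of \cite{BKLP} is $C^{-2}\min F$. The two constants of that paper are
\begin{align*}
C'_\epsilon&=\min_{y>0}\bigl(\sigma^2by^{-\epsilon}+y\bigr)=(1+\epsilon)\bigl(b\sigma^2\epsilon^{-\epsilon}\bigr)^{1/(1+\epsilon)},\\
C_\epsilon&=\min_{y>0}\bigl(\sigma^2qy^{-\epsilon}+y/2\bigr)=(1+\epsilon)\bigl(q\sigma^2(2\epsilon)^{-\epsilon}\bigr)^{1/(1+\epsilon)}.
\end{align*}
Since $\sigma^2F'(y)=\sigma^2by^{-\epsilon}+y-C$, the function $F$ is increasing when $C\le C'_\epsilon$. When $C>C'_\epsilon$, it has two critical points $y_-<y_+$. It increases on $[0,y_-]$, decreases on $[y_-,y_+]$ and increases on $[y_+,\infty)$. Moreover, $F(y_+)<F(0)$ if and only if $C>C_\epsilon$.

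\begin{tm}[Transition, fast side]\label{tm:fast}
If $x_n/w_n\to C\in(-\infty,C'_\epsilon)$, then
\[
T_n^*\sim\frac{4\sigma^4}{(C'_\epsilon-C)^2}\,n^{2\epsilon/(1+\epsilon)} .
\]
For every choice of $(P_n)$, one has $T_n=O(n^{2\epsilon/(1+\epsilon)}/\gamma_n)$.
\end{tm}

\begin{tm}[Transition, slow side]\label{tm:slow}
Assume \eqref{eq:kernel}. If $x_n/w_n\to C\in(C'_\epsilon,\infty)$, then
\[
\lim_{n\to\infty}\frac{1}{v_n}\log T_n=\min\Bigl\{F(y_-),\ \min_{y\ge y_-}F_2(y)\Bigr\}-F(y_+)=:\Gamma(C)>0 .
\]
If $x_n/w_n\to C'_\epsilon$, the limit is $0$.
\end{tm}

The outer minimum can be resolved. By Lemma \ref{lm:gamma} below, there is a constant $C''_\epsilon>C_\epsilon$ such that
\[
\Gamma(C)=\begin{cases}
F(y_-)-F(y_+)&\text{if } C'_\epsilon<C\le C''_\epsilon,\\
\min_{y\ge y_-}F_2(y)-F(y_+)&\text{if } C\ge C''_\epsilon .
\end{cases}
\]
Hence $\Gamma$ is analytic at the equilibrium threshold $C_\epsilon$, whereas it is not differentiable at $C''_\epsilon$. For $\epsilon=1/2$ and in units of $(q\sigma^2)^{2/3}$, the three constants are $C'_\epsilon\approx1.19$, $C_\epsilon=1.5$ and $C''_\epsilon\approx1.77$. As $C\to\infty$, one has $\Gamma(C)\sim q(2^\epsilon-1)C^{1-\epsilon}$, in agreement with Theorem \ref{tm:max}.

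The two expressions of $\Gamma$ correspond to two ways in which a condensate ends. Let $\kappa_n=\lfloor y_-w_n\rfloor$ and define the following subsets of $\Omega_{n,N}$:
\begin{equation}\label{eq:sets}
\begin{aligned}
\cA&=\{\eta_1>\kappa_n\text{ and }\eta_1>\eta_j\text{ for all }j\ge2\},\\
\cB_1&=\{\max\nolimits_j\eta_j=\kappa_n\},\\
\cB_2&=\{\max\nolimits_j\eta_j>\kappa_n\text{ and the two largest coordinates differ by at most }1\}.
\end{aligned}
\end{equation}
A jump out of $\cA$ lands in $\cB_1$ or in $\cB_2$. In the first case the condensate has evaporated down to the critical size, and in the second case it has split.

\begin{cor}\label{cor:exit}
Assume \eqref{eq:kernel} and $x_n/w_n\to C\in(C'_\epsilon,\infty)$. Start the process from $\pi(\,\cdot\mid\cA)$ and let $\tau$ be its exit time from $\cA$. Then $v_n^{-1}\log\tau\to\Gamma(C)$ in probability. With probability tending to one, the configuration at time $\tau$ belongs to $\cB_1$ if $C<C''_\epsilon$, and to $\cB_2$ if $C>C''_\epsilon$.
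\end{cor}

\begin{rem}
The total variation mixing time lies between $T_n\log2$ and $T_n\log(4/\min\pi)$ (see \cite[Chapter 20]{LP}), and $\min\pi\ge G^{-N}2^{-N-n}$. Under \eqref{eq:kernel}, it is therefore at most polynomial for $C<C'_\epsilon$, and it can replace $T_n$ in Theorems \ref{tm:max} and \ref{tm:slow}.
\end{rem}

\section{Preliminary results}\label{sec:prelim}

In all the proofs, $n$ is large, $N\le n^{O(1)}$ and $m=n-1$. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line. We first compare the two barriers.

\begin{lm}\label{lm:gamma}
For $C>C'_\epsilon$, let $\Delta(C)=\min_{y\ge y_-}F_2(y)-F(y_-)$. Then $\Gamma(C)>0$ and
\begin{equation}\label{eq:Delta}
\Delta(C)>\min F-F(0).
\end{equation}
There is $C''_\epsilon>C_\epsilon$ such that $\Delta>0$ on $(C'_\epsilon,C''_\epsilon)$ and $\Delta<0$ on $(C''_\epsilon,\infty)$, and $\Gamma$ is not differentiable at $C''_\epsilon$.
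\end{lm}

\begin{proof}
We have $\Gamma>0$ because $F(y_-)>F(y_+)$ and $F_2>F\ge F(y_+)$ on $[y_-,\infty)$. For $y\ge y_-$, concavity gives $2^\epsilon y^{1-\epsilon}\ge y_-^{1-\epsilon}+(y-y_-)^{1-\epsilon}$, whence
\[
F_2(y)\ge F(y_-)+F(y-y_-)-F(0)+\sigma^{-2}y_-(y-y_-).
\]
The inequality is strict for $y=y_-$, and the last term is positive for $y>y_-$. This proves \eqref{eq:Delta}, and so $\Delta>0$ for $C\le C_\epsilon$. The function $\Delta$ is continuous. It is negative for large $C$, since then $F_2(C)<F(0)<F(y_-)$. Let $C''_\epsilon$ be its first zero.

Take $C=C''_\epsilon$ and let $y\ge y_-$ satisfy $F_2(y)=F(y_-)$, so that $y>y_-$. Let $\tilde C>C$, and mark with a tilde the objects attached to $\tilde C$. As $\tilde y_-<y_-<\tilde y_+$, we have $\tilde F(\tilde y_-)\ge\tilde F(y_-)$. Therefore
\[
\Delta(\tilde C)\le\tilde F_2(y)-\tilde F(y_-)=-\sigma^{-2}(\tilde C-C)(y-y_-)<0 .
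\]
This also gives the last assertion, because $\Gamma=F(y_-)-F(y_+)+\min(0,\Delta)$ and $F(y_-)-F(y_+)$ is analytic in $C>C'_\epsilon$.
\end{proof}

Next we write the Dirichlet form in terms of operators that add or remove a particle. Let $\cH_{n,M}=L^2(\Omega_{n,M},\mu)$, where $\mu$ is \emph{not} normalized. Since $\mu(\eta)g(\eta_i)=\mu(\eta-e_i)$, the operator $a_i\colon\cH_{n,M}\to\cH_{n,M-1}$ below has the indicated adjoint:
\[
a_if(\eta)=f(\eta+e_i),\qquad a_i^*f(\eta)=g(\eta_i)f(\eta-e_i).
\]
The $a_i$ commute with each other, $a_i^*a_i$ is multiplication by $g(\eta_i)$, and
\begin{equation}\label{eq:comm}
a_ia_j^*-a_j^*a_i=\mathbf 1_{i=j}\,d_i,
\end{equation}
where $d_i$ is multiplication by $g(\eta_i+1)-g(\eta_i)$. Thus $\|a_i\|^2\le G$ and $\|d_i\|\le G$. We have $-L=\sum_{i,j}(\mathrm{Id}-P_n)(i,j)\,a_i^*a_j$. On the complete graph, $-L$ equals
\[
H=\sum_ia_i^*D_i=\sum_iD_i^*D_i,\qquad\text{where}\quad D_i=a_i-\frac1n\sum_ja_j .
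\]
We set $\cE(f)=\ps f{Hf}$, so that $T_n^*=\sup_f\min_{t\in\R}\|f-t\|^2/\cE(f)$. Call $\eta$ and $\eta'=\eta-e_i+e_j$ neighbors if $i\ne j$. Then
\begin{equation}\label{eq:cond}
\cE(f)=\sum_{\{\eta,\eta'\}}\omega(\eta,\eta')\bigl(f(\eta)-f(\eta')\bigr)^2,\qquad\omega(\eta,\eta')=\frac{\mu(\eta)g(\eta_i)}n\ge\frac{\mu(\eta)}n ,
\end{equation}
where the sum is over pairs of neighbors and $\omega$ is symmetric. The comparison of Dirichlet forms in the next lemma is due to Hermon and Salez \cite{HS}.

\begin{lm}[Comparison with the complete graph]\label{lm:comp}
One has
\[
\max\Bigl(\frac{T_n^*}{2},\frac1{3G\gamma_n}\Bigr)\le T_n\le\frac{T_n^*}{\gamma_n}.
\]
\end{lm}

\begin{proof}
For $\zeta\in\Omega_{n,N-1}$, let $f_\zeta=(f(\zeta+e_i))_i\in\R^n$. Then
\[
\ps f{-Lf}=\sum_\zeta\mu(\zeta)\,f_\zeta\cdot(\mathrm{Id}-P_n)f_\zeta,
\]
so $\gamma_n\cE(f)\le\ps f{-Lf}\le2\cE(f)$. This gives the two bounds involving $T_n^*$. Now take $f(\eta)=\sum_i\psi_i\eta_i$, where $\psi$ is a unit eigenvector of $P_n$ for $1-\gamma_n$. Under $\pi$, its Dirichlet form is $\gamma_n\pi[g(\eta_1)]\le G\gamma_n\pi(\eta_1\ge1)$, and its variance is $\frac12\pi[(\eta_1-\eta_2)^2]$ by exchangeability. Given $\eta_1+\eta_2=s\ge1$, the values $(s,0)$ and $(0,s)$ are the most likely ones, so $\eta_1\ne\eta_2$ with probability at least $2/3$. The variance is thus at least $\pi(\eta_1\ge1)/3$.
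\end{proof}

We turn to equilibrium estimates. We truncate at the level
\[
\ell=\bigl\lceil(\log n)^{2/(1-\epsilon)}\bigr\rceil ,
\]
and call a site a \emph{pile} if it holds more than $\ell$ particles. We write $\alpha\preceq\beta$ when $\alpha\le e^{K\ell^3}\beta$, with $K$ independent of the functions, configurations and indices involved. This notation absorbs factors $n^{O(\ell^2)}$, and $\ell^3=o(v_n)$. Define
\[
\Lambda(\theta)=\log\sum_{k=0}^\ell\nu(k)e^{\theta k},\qquad I(M)=\sup_{\theta\in\R}\{\theta M-m\Lambda(\theta)\}.
\]
For $\theta\le1/\ell$ and $k\le\ell$, we have $\nu(k)e^{\theta k-\Lambda(\theta)}\le e\,\nu(k)/\nu(0)$. So $\Lambda'''$ is bounded on $(-\infty,1/\ell]$, uniformly in $n$. As $\sum_{k>\ell}k^2\nu(k)=O(n^{-2})$, we get $\Lambda(0)=O(n^{-2})$ and
\begin{equation}\label{eq:Lambda}
\Lambda'(\theta)=\rho+\sigma^2\theta+O(\theta^2+n^{-2})\qquad\text{for }\theta\le1/\ell .
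\end{equation}
The function $I$ is convex and nonnegative. It is minimal at $M_0=m\Lambda'(0)=\rho n+O(1)$, and for $0<M<m\ell$ its derivative $I'(M)$ is the solution $\theta$ of $m\Lambda'(\theta)=M$. By \eqref{eq:Lambda} and an integration,
\begin{equation}\label{eq:gauss}
\frac1{v_n}I(\rho n+tw_n)\to\frac{t^2}{2\sigma^2}\qquad\text{locally uniformly in }t\in\R .
\end{equation}
For $k\in\cK:=\ent{(N-m\ell)_+}{N}$, let
\[
\Omega(k)=\{\eta\in\Omega_{n,N};\ \eta_1=k,\ \eta_j\le\ell\text{ for all }j\ge2\},\qquad E(k)=V(k)+I(N-k).
\]
The function $E$ is increasing for $k\ge N-M_0=x_n+O(1)$. If $x_n/w_n\to C$, then $\cK=\ent0N$ and
\begin{equation}\label{eq:EF}
E(\lfloor yw_n\rfloor)/v_n\to F(y)\qquad\text{locally uniformly in }y\ge0 .
\end{equation}

\begin{lm}[Local estimate]\label{lm:local}
For all $k\in\cK$, one has $e^{-E(k)}\preceq\mu(\Omega(k))\le e^{-E(k)}$.
\end{lm}

\begin{proof}
Let $Z(M)$ be the $\nu^{\otimes m}$-measure of the set of points of $\ent0\ell^m$ with sum $M$. Then $\mu(\Omega(k))=\nu(k)Z(N-k)$, and $Z(M)\le e^{-I(M)}$ by the exponential Chebyshev inequality, with equality for $M\in\{0,m\ell\}$. For the other values of $M$, set $\theta=I'(M)$ and $t_j=m\nu(j)e^{\theta j-\Lambda(\theta)}$ for $j\le\ell$, so that $I(M)=\sum_jt_j\log(t_j/(m\nu(j)))$. Round the $t_j$ up or down to integers $n_j$ with sum $m$, and let $M'=\sum_jjn_j$. Then $|M'-M|\le\ell^2$ and, by Stirling's formula,
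\[
\log Z(M')\ge\log\Bigl(m!\prod_{j\le\ell}\frac{\nu(j)^{n_j}}{n_j!}\Bigr)=-\sum_{j\le\ell}n_j\log\frac{n_j}{m\nu(j)}+O(\ell\log n)=-I(M)+O(\ell^2).
\]
Finally, adding or removing one particle changes the weight by a factor at most $G$, and is at most $m$-to-one. Hence $Z(M)\ge(Gm)^{-\ell^2}Z(M')$.
\end{proof}

The following upper bound rests on a separation of large and small summands, as in \cite{BKLP}. Given $\eta$, set
\[
k_i=\eta_i\mathbf 1_{\eta_i>\ell},\qquad y_i=\frac{k_i}{w_n},\qquad y=\sum_iy_i,\qquad\cF(\eta)=q\sum_iy_i^{1-\epsilon}+\frac{(C-y)^2}{2\sigma^2}.
\]

\begin{lm}\label{lm:upper}
Let $\cB\subset\Omega_{n,N}$ consist of configurations with at least one pile. For every $\delta\in(0,1)$ and $n$ large enough,
\begin{equation}\label{eq:upper}
\log\mu(\cB)\le1-(1-\delta)\min_{\eta\in\cB}\Bigl\{q\sum_ik_i^{1-\epsilon}+I\Bigl(N-\sum_ik_i\Bigr)\Bigr\}.
\end{equation}
In particular, if $x_n/w_n\to C$ and $\min_{\cB}\cF\ge\alpha-o(1)$ for a constant $\alpha$, then $\log\mu(\cB)\le-(\alpha-o(1))v_n$.
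\end{lm}

\begin{proof}
Fix the nonzero vector $(k_i)$. Delete the site of one pile and empty the other piles. This shows that the configurations associated with $(k_i)$ have total weight at most $e^{-\sum_iV(k_i)}Z(N-\sum_ik_i)$. Now \eqref{eq:upper} follows from $Z\le e^{-I}\le1$, from $V(k)\ge(1-\delta/2)qk^{1-\epsilon}$ for $k>\ell$, and from
\[
\sum_{(k_i)}e^{-\frac\delta2q\sum_ik_i^{1-\epsilon}}\le\Bigl(1+\sum_{k>\ell}e^{-\frac\delta2qk^{1-\epsilon}}\Bigr)^n\to1 .
\]
For the last assertion, choose $K$ with $qK^{1-\epsilon}\ge\alpha$. If $y\le K$, the expression in braces is $v_n(\cF(\eta)+o(1))$ by \eqref{eq:gauss}. If $y>K$, it is at least $\alpha v_n$.
\end{proof}

Extend $V$ to $\R_+$ by linear interpolation. It is concave and increasing, with $V(0)=0$. The cost of splitting $s$ particles into two halves is
\[
R(s)=2V(s/2)-V(s).
\]
This function is nonnegative and Lipschitz, $R(0)=0$, and $R(s)\sim q(2^\epsilon-1)s^{1-\epsilon}$ at infinity.

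\begin{lm}[Merging of piles]\label{lm:merge}
Let $\Omega'$ be the set of configurations with at most one pile. For all $f\in\cH_{n,N}$,
\[
\|f\|^2\preceq\sum_{\eta\in\Omega'}\mu(\eta)f(\eta)^2+\cE(f).
\]
In particular, $\mu(\Omega_{n,N})\preceq e^{-\min E}$.
\end{lm}

\begin{proof}
For $\eta\notin\Omega'$, choose two piles $i\ne j$ with $\eta_i\le\eta_j$. Move the particles of $i$ to $j$ one at a time, and call $\eta^\circ$ the result. Since $g$ is nonincreasing, $\mu$ does not decrease along this path. Since $V(s)+V(t)-V(s+t)$ is nondecreasing in each variable, $\mu(\eta^\circ)\ge e^{R(2\ell)}\mu(\eta)$. The paths have length at most $N$, and a given configuration lies on at most $n^2(N+1)$ of them. By \eqref{eq:cond} and the Cauchy--Schwarz inequality,
\[
\sum_{\eta\notin\Omega'}\mu(\eta)f(\eta)^2\le2n^2(N+1)\Bigl(e^{-R(2\ell)}\|f\|^2+nN\cE(f)\Bigr).
\]
As $R(2\ell)\ge c(\log n)^2$, the coefficient of $\|f\|^2$ tends to zero, and the inequality follows. For the last assertion, take $f=1$ and use Lemma \ref{lm:local}.
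\end{proof}

\section{Proof of Theorems \ref{tm:sub} and \ref{tm:fast}}\label{sec:fast}

By Lemma \ref{lm:comp}, it is enough to prove the two equivalents of $T_n^*$. Write $\lambda_n=1/T_n^*$. We bound $\lambda_n$ from below in Proposition \ref{prop:gap} and from above in Lemma \ref{lm:test}.

\subsection{Reduction to one site}

We single out the first site and set
\[
A=\frac1m\sum_{j\ge2}a_j,\qquad B=a_1-A,\qquad H'=\sum_{j\ge2}(a_j-A)^*(a_j-A).
\]
Thus $-H'$ generates the process on the complete graph formed by the last $m$ sites.

\begin{lm}\label{lm:bochner}
One has
\[
\lambda_n\ge\inf\bigl\{\|B^*u\|^2+\ps u{H'u};\ u\in\cH_{n,N-1},\ \|u\|=1\bigr\}-\frac{5G}m .
\]
\end{lm}

\begin{proof}
Let $f\ne0$ satisfy $Hf=\lambda_nf$ and let $u_i=D_if$. Then $\sum_iu_i=0$, $D_ju_i=D_iu_j$, and $\sum_i\|u_i\|^2=\cE(f)>0$. By \eqref{eq:comm},
\[
\lambda_n\sum_i\|u_i\|^2=\|Hf\|^2=\Bigl\|\sum_ia_i^*u_i\Bigr\|^2=\sum_{i,j}\ps{a_ju_i}{a_iu_j}+\sum_i\ps{u_i}{d_iu_i}.
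\]
Because $\sum_iu_i=0$, the double sum is unchanged when $a_j$ and $a_i$ are replaced by $D_j$ and $D_i$. It therefore equals $\sum_{i,j}\|D_ju_i\|^2$, and
\[
\lambda_n\sum_i\|u_i\|^2=\sum_i\ps{u_i}{(H+d_i)u_i}.
\]
By symmetry, $\lambda_n$ is at least the smallest eigenvalue of $H+d_1$ on $\cH_{n,N-1}$. The usual decomposition of a sum of squares gives $H=H'+\frac mnB^*B$, and \eqref{eq:comm} gives $BB^*=B^*B+d_1+m^{-2}\sum_{j\ge2}d_j$. Hence
\[
H+d_1=BB^*+H'-\frac1nB^*B-\frac1{m^2}\sum_{j\ge2}d_j .
\]
We conclude with $\|B\|^2\le4G$ and $\|d_j\|\le G$.
\end{proof}

\subsection{A uniform bound on the mean jump rate}

The last $m$ sites feed the first one at a rate close to the average of their $g(\eta_j)$. In some configurations this average is far too large for our purpose. The next lemma shows that it is nearly bounded by its equilibrium value, for any function whose Dirichlet form is not too large. We regard $A$ and $H'$ as acting on functions of $m$ sites.

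\begin{lm}\label{lm:rate}
Fix $\theta_0>0$. There is $K$ such that, for $n$ large enough, all $\theta\in[-\theta_0,1/\ell]$, all integers $0\le M\le m\Lambda'(\theta)$ and all $u\in\cH_{m,M}$,
\[
\|A^*u\|\le\Bigl(e^{\theta/2}+\frac{K\ell^4}n\Bigr)\|u\|+\frac{K\ell^2}{\sqrt n}\ps u{H'u}^{1/2}.
\]
\end{lm}

\begin{proof}
For a function $\phi$ on $\N$, write $\bar\phi(\eta)=m^{-1}\sum_j\phi(\eta_j)$. By \eqref{eq:comm} and convexity,
\begin{equation}\label{eq:Astar}
\|A^*u\|^2\le\|Au\|^2+\frac Gm\|u\|^2\le\ps u{\bar gu}+\frac Gm\|u\|^2 .
\end{equation}
Let $z=e^\theta$, $r=\Lambda'(\theta)$ and $\nu_z(k)=z^k\nu(k)$. Note that $c\le r\le\rho+1$. We use the solution of the Stein equation for a birth-and-death chain (see, e.g., \cite{BX}). For $0\le k\le\ell$, let
\begin{equation}\label{eq:phi}
\phi(k)=\frac1{z\nu_z(k)}\sum_{j=0}^k(r-j)\nu_z(j)=\frac1{z\nu_z(k)}\sum_{j=k+1}^\ell(j-r)\nu_z(j),
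\end{equation}
and let $\phi=0$ elsewhere. The two sums agree by the definition of $r$. From $g(k)\nu_z(k)=z\nu_z(k-1)$, we get
\begin{equation}\label{eq:stein}
g(k)\phi(k-1)\le z\phi(k)+k-r\qquad\text{for all }k\in\N .
\end{equation}
Indeed, equality holds for $k\le\ell$, and for $k>\ell$ the inequality reads $0\le k-r$.

Let us bound $\phi$. As $\nu_z(j)\le e\,\nu_z(k)$ for $k\le j\le\ell$, we have $\phi\le K\ell^2$. If $k\le r$, the first sum in \eqref{eq:phi} has nonnegative terms, and the term $j=0$ gives $\phi(k)\ge c$. If $r<k<\ell$, the second sum has nonnegative terms, and the term $j=k+1$ gives $\phi(k)\ge1/G$. Since $M\le m(\rho+1)$, at least half of the sites hold fewer than $\ell$ particles. Consequently, $\bar\phi\ge c$ on the whole of $\Omega_{m,M}$.

Set $\Phi(k)=\sum_{j<k}\phi(j)$. By \eqref{eq:stein} and $M\le mr$,
\[
-H'\bar\Phi=\frac1{m^2}\sum_{i\ne j}g(\eta_i)\bigl(\phi(\eta_j)-\phi(\eta_i-1)\bigr)\ge(\bar g-z)\bar\phi-\frac{K\ell^2}m .
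\]
Multiplying by $u^2/\bar\phi$ and summing, we obtain
\[
\ps u{\bar gu}\le\Bigl(z+\frac{K\ell^2}m\Bigr)\|u\|^2+\bigl|\ps{u^2/\bar\phi}{H'\bar\Phi}\bigr| .
\]
Expand the last term with the bilinear version of \eqref{eq:cond} for $m$ sites. Between neighbors, $\bar\Phi$ and $1/\bar\phi$ vary by at most $K\ell^2/m$. Also, $\sum_{\eta'}\omega(\eta,\eta')\le Gm\,\mu(\eta)$. Hence
\begin{align*}
\bigl|\ps{u^2/\bar\phi}{H'\bar\Phi}\bigr|&\le\frac{K\ell^2}m\sum_{\eta,\eta'}\omega(\eta,\eta')\Bigl(|u(\eta)|\,|u(\eta)-u(\eta')|+\frac{\ell^2}mu(\eta)^2\Bigr)\\
&\le\frac{K\ell^2}{\sqrt m}\|u\|\ps u{H'u}^{1/2}+\frac{K\ell^4}m\|u\|^2 .
\end{align*}
Together with \eqref{eq:Astar}, this gives $\|A^*u\|^2\le z\|u\|^2+\|u\|X$, where
\[
X=\frac{K\ell^4}{m}\|u\|+\frac{K\ell^2}{\sqrt m}\ps u{H'u}^{1/2}.
\]
So $\|A^*u\|\le\sqrt z\|u\|+X/(2\sqrt z)$, and $z\ge e^{-\theta_0}$.
\end{proof}

\subsection{Two bounds on the spectral gap}

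The hypothesis of the next proposition says that a site loses particles faster than it receives them, whatever its height.

\begin{prop}\label{prop:gap}
Fix $\theta_0>0$ and let $\delta_n\in(0,1)$ satisfy $n\delta_n^2\to\infty$. Assume that, for $n$ large enough and every $k\in\ent1N$, there is $\theta_k\in[-\theta_0,1/\ell]$ such that
\[
m\Lambda'(\theta_k)\ge N-k\qquad\text{and}\qquad e^{\theta_k}\le(1-\delta_n)^2g(k).
\]
Then $\lambda_n\ge(1-o(1))\delta_n^2$.
\end{prop}

\begin{proof}
For a function $u$ of $n$ sites, let $u^{[k]}=\sqrt{\nu(k)}\,u(k,\cdot)$, which is a function of the last $m$ sites. Take $u\in\cH_{n,N-1}$ with $\|u\|=1$. Then $u^{[k]}\in\cH_{m,N-1-k}$ for $k<N$, $u^{[N]}=0$, and
\[
\sum_k\|u^{[k]}\|^2=1,\qquad\sum_k\ps{u^{[k]}}{H'u^{[k]}}=\ps u{H'u}.
\]
For $k\in\ent1N$, we have $(B^*u)^{[k]}=\sqrt{g(k)}\,u^{[k-1]}-A^*u^{[k]}$. By Lemma \ref{lm:rate} and $g(k)\ge1$,
\[
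\|u^{[k-1]}\|\le\Bigl(1-\delta_n+\frac{K\ell^4}n\Bigr)\|u^{[k]}\|+\|(B^*u)^{[k]}\|+\frac{K\ell^2}{\sqrt n}\ps{u^{[k]}}{H'u^{[k]}}^{1/2}.
\]
Take Euclidean norms over $k\in\ent1N$. The left-hand side has norm one, so
\[
\delta_n-\frac{K\ell^4}n\le\|B^*u\|+\frac{K\ell^2}{\sqrt n}\ps u{H'u}^{1/2}\le(1+o(1))\bigl(\|B^*u\|^2+\ps u{H'u}\bigr)^{1/2},
\]
uniformly in $u$. Since $\delta_n^2\gg1/n$, Lemma \ref{lm:bochner} gives the result.
\end{proof}

For the converse bound, we use the fact that a spectral gap forces exponential decay of tails, an idea that goes back to Gromov and Milman \cite{GM}.

\begin{lm}\label{lm:test}
Assume that $N=O(n)$. Let the integers $j_1>j_0$ and the number $\beta>0$ depend on $n$, with $j_0\to\infty$. If $\pi(\eta_1=j_1)\,e^{2\beta(j_1-j_0)}\gg\pi(\eta_1>j_0)$, then $\lambda_n\le(1+o(1))(1-e^{-\beta})^2$.
\end{lm}

\begin{proof}
Let $\chi=\mathbf 1_{\eta_1>j_0}$ and $f=(e^{\beta(\eta_1-j_0)}-1)\chi$. The assumption implies $\pi[(f+\chi)^2]\gg\pi[\chi]$, so $\pi[f^2]\sim\pi[(f+\chi)^2]$. As $\pi[\chi]\le N/(nj_0)\to0$ and $\pi[f]^2\le\pi[\chi]\pi[f^2]$, the variance of $f$ is equivalent to $\pi[f^2]$. When a particle leaves the first site, $f$ decreases by $(1-e^{-\beta})(f+\chi)$. So the Dirichlet form of $f$ under $\pi$ is at most $g(j_0)(1-e^{-\beta})^2\pi[(f+\chi)^2]$, and $g(j_0)\to1$.
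\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{tm:sub}]
Passing to subsequences, we may assume that $N/n$ converges. Let $j_1=\lfloor w_n\rfloor$ and $\theta=I'(N)<0$. If $\lim N/n<\rho$, then $\theta$, $I'(N-j_1)$ and $\log z_n$ have the same finite negative limit, because $\Lambda'$ converges on $(-\infty,0]$ to the mean of the untruncated tilted law. If $\lim N/n=\rho$, all three are equivalent to $x_n/(\sigma^2n)$ by \eqref{eq:Lambda}, which also holds without truncation on $(-\infty,0]$. In both cases, $\theta$ is bounded, $|\theta|\gg h_n$, and $\delta_n:=1-e^{\theta/2}\sim1-\sqrt{z_n}$.

Since $nh_n^2=v_n\to\infty$, Proposition \ref{prop:gap} applies with $\theta_k=\theta$ for all $k$. It gives $\lambda_n\ge(1-o(1))\delta_n^2$.

Conversely, $E$ is increasing on $\cK=\ent0N$. By Lemmas \ref{lm:local} and \ref{lm:merge} and the convexity of $I$,
\[
\log\pi(\eta_1=j_1)\ge E(0)-E(j_1)-K\ell^3\ge j_1I'(N-j_1)-Kv_n=(1+o(1))j_1\theta .
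\]
For fixed $\alpha>0$, Lemma \ref{lm:test} thus applies with $j_0=\ell$ and $\beta=(1+\alpha)|\theta|/2$. As $1-e^{-\beta}\le(1+\alpha)\delta_n$, we conclude by letting $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:fast}]
\textit{Lower bound on $\lambda_n$.} Fix $\alpha\in(0,(C'_\epsilon-C)/2)$ and set
\[
\theta_k=\sigma^{-2}h_n\bigl(C+\alpha-\min(k/w_n,C'_\epsilon)\bigr).
\]
Then $\theta_k=O(h_n)$ and, by \eqref{eq:Lambda}, $m\Lambda'(\theta_k)\ge N-k$ for all $k$ when $n$ is large. We claim that, for $n$ large and all $k\ge1$,
\[
\sigma^2h_n^{-1}\log g(k)+\min(k/w_n,C'_\epsilon)\ge C'_\epsilon-\alpha .
\]
This is clear if $k\ge C'_\epsilon w_n$. Define $y_0$ by $\sigma^2by_0^{-\epsilon}=C'_\epsilon$. If $y=k/w_n\in[y_0,C'_\epsilon]$, then $h_n^{-1}\log g(k)=by^{-\epsilon}+o(1)$ uniformly, and the claim follows from the definition of $C'_\epsilon$. If $k<y_0w_n$, it follows from $g(k)\ge g(\lceil y_0w_n\rceil)$. Therefore
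\[
\log g(k)-\theta_k\ge\sigma^{-2}h_n(C'_\epsilon-C-2\alpha)\qquad\text{for all }k\ge1,
\]
and Proposition \ref{prop:gap} applies with $\delta_n\sim h_n(C'_\epsilon-C-2\alpha)/(2\sigma^2)$. Letting $\alpha\to0$, we get $\liminf\lambda_n/h_n^2\ge(C'_\epsilon-C)^2/(4\sigma^4)$.

\textit{Upper bound on $\lambda_n$.} Let $y_*>0$ minimize $F'$, so that $F'(y_*)=(C'_\epsilon-C)/\sigma^2$. Fix $\alpha>0$, and let $j_0=\lfloor y_*w_n\rfloor$ and $j_1=\lfloor(y_*+\alpha)w_n\rfloor$. On $\{\eta_1>j_0\}$, we have $\cF(\eta)\ge F(y)\ge F(y_*)$, since $t\mapsto t^{1-\epsilon}$ is subadditive and $F$ is increasing. Lemmas \ref{lm:local} and \ref{lm:upper} and \eqref{eq:EF} yield
\[
\log\frac{\pi(\eta_1=j_1)}{\pi(\eta_1>j_0)}\ge-v_n\bigl(F(y_*+\alpha)-F(y_*)+o(1)\bigr).
\]
As $h_nw_n=v_n$, Lemma \ref{lm:test} applies with
\[
\beta=\frac{h_n}2\Bigl(\frac{F(y_*+\alpha)-F(y_*)}\alpha+\alpha\Bigr).
\]
Letting $\alpha\to0$, we get $\limsup\lambda_n/h_n^2\le F'(y_*)^2/4$, which matches the lower bound.
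\end{proof}

\section{Proof of Theorems \ref{tm:max} and \ref{tm:slow}}\label{sec:slow}

\subsection{Principal estimate}

We use paths, in the spirit of Holley and Stroock \cite{HolS}. The entropy of the state space is much larger than $v_n$, so we first merge the piles and then average over permutations of the remaining sites. Only $e^{O(\ell^2)}$ states are left. For $k,k'\in\cK$, let $E[k,k']$ be the maximum of $E$ over the integers between $k$ and $k'$, both included.

\begin{prop}\label{prop:paths}
For all $k^*,s\in\cK$, one has $\log T_n^*\le\max(U_1,U_2)+K\ell^3$, where
\[
U_1=\max_{k\in\cK}\bigl(E[k,k^*]-E(k)\bigr),\qquad U_2=\max\bigl(E[s,k^*],\,E(s)+R(s)\bigr)-\min E .
\]
\end{prop}

Here $U_1$ is the cost of bringing a condensate to the height $k^*$. The term $U_2$ is the cost of moving it to another site after changing its height to $s$.

\begin{proof}
Fix $f\in\cH_{n,N}$.

\textit{Step 1: exchanging two sites.} Let $\eta^{(ij)}$ be $\eta$ with the coordinates $i$ and $j$ exchanged. Join $\eta$ to $\eta^{(ij)}$ by moving particles from one of these sites to the other. By the concavity of $V$, we have $\mu\ge\mu(\eta)e^{-R(\eta_i+\eta_j)}$ along this path. For fixed $i$ and $j$, the paths have length at most $N$, and each edge is used by at most $N+1$ of them. By \eqref{eq:cond},
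\begin{equation}\label{eq:swap}
\sum_\eta\mu(\eta)e^{-R(\eta_i+\eta_j)}\bigl(f(\eta)-f(\eta^{(ij)})\bigr)^2\preceq\cE(f).
\end{equation}

\textit{Step 2: orbits.} Consider the orbit of $\eta$ under the permutations of the sites $2,\dots,n$. Let $\hat\mu(\eta)$ be its $\mu$-measure and $\hat f(\eta)$ the average of $f$ over it. By Diaconis and Shahshahani \cite{DS}, the walk on the permutations of $m$ objects that performs each transposition at rate one has spectral gap $m$. Apply the corresponding Poincar\'e inequality on each orbit, and then \eqref{eq:swap}, in which now $\eta_i+\eta_j\le2\ell$. We get
\begin{equation}\label{eq:orbit}
\sum_{\eta\in\Omega(k)}\mu(\eta)\bigl(f(\eta)-\hat f(\eta)\bigr)^2\preceq\cE(f).
\end{equation}
Moreover, if $\eta$ and $\eta'$ are neighbors, then
\begin{equation}\label{eq:neigh}
\hat\mu(\eta)\bigl(\hat f(\eta)-\hat f(\eta')\bigr)^2\le2n\,\cE(f)\qquad\text{and}\qquad\hat\mu(\eta')\ge\frac{\hat\mu(\eta)}{Gn^2}.
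\end{equation}
For the first bound, apply the same uniform permutation to $\eta$ and $\eta'$, and use Jensen's inequality and \eqref{eq:cond}. For the second, note that $\mu(\eta')\ge\mu(\eta)/G$, that every point of the first orbit has a neighbor in the second, and that a configuration has at most $n^2$ neighbors.

\textit{Step 3: reaching the heaviest orbit.} Let $\xi^k$ maximize $\hat\mu$ on $\Omega(k)$. This set contains at most $n^{\ell+1}$ orbits, so $e^{-E(k)}\preceq\hat\mu(\xi^k)$ by Lemma \ref{lm:local}. We claim that
\begin{equation}\label{eq:climb}
\hat\mu(\eta)\bigl(\hat f(\eta)-\hat f(\xi^k)\bigr)^2\preceq\cE(f)\qquad\text{for all }\eta\in\Omega(k).
\end{equation}
Let $n_j(\eta)$ be the number of sites $i\ge2$ with $\eta_i=j$, so that
\[
\hat\mu(\eta)=\nu(k)\,m!\prod_{j\le\ell}\frac{\nu(j)^{n_j(\eta)}}{n_j(\eta)!}.
\]
Choose $\xi$ in the orbit of $\xi^k$ for which $S=\{i;\ \xi_i\ne\eta_i\}$ is as small as possible, and suppose that $S\ne\emptyset$. No value is taken on $S$ by both $\xi$ and $\eta$, since otherwise a transposition would make $S$ smaller. The differences $\xi_i-\eta_i$, $i\in S$, lie in $\ent{-\ell}\ell$ and sum to zero. List them by taking a positive one whenever the current sum is nonpositive, and a negative one otherwise. The partial sums stay in $\ent{1-\ell}\ell$. By the pigeonhole principle, the differences sum to zero on a nonempty set $S'\subset S$ with at most $2\ell$ elements.

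Exchange the values of $\eta$ and $\xi$ on $S'$, and call $\eta',\xi'\in\Omega(k)$ the results. For each $j$, the numbers $n_j(\eta')$ and $n_j(\xi')$ lie between $n_j(\eta)$ and $n_j(\xi)$ and have the same sum. The factorial is log-convex, so $\hat\mu(\eta')\hat\mu(\xi')\ge\hat\mu(\eta)\hat\mu(\xi)$. By the maximality of $\hat\mu(\xi)$, it follows that $\hat\mu(\eta')\ge\hat\mu(\eta)$.

One goes from $\eta$ to $\eta'$ in at most $\ell^2$ jumps, and $\eta'$ agrees with $\xi$ at more sites than $\eta$ does. Iterating, we join $\eta$ to the orbit of $\xi^k$ by a path of length at most $n\ell^2$. By the second bound in \eqref{eq:neigh}, we have $\hat\mu\ge(Gn^2)^{-\ell^2}\hat\mu(\eta)$ along this path. The first bound in \eqref{eq:neigh} then gives \eqref{eq:climb}.

\textit{Step 4: changing the height and the position.} For $i\in\ent1n$, let $f_i(\eta)=f(\eta^{(1i)})$ and $\varphi_i(k)=\hat f_i(\xi^k)$. Note that $\cE(f_i)=\cE(f)$. Summing \eqref{eq:climb} over the orbits and using \eqref{eq:orbit}, we obtain
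\begin{equation}\label{eq:s1}
\sum_{\eta\in\Omega(k)}\mu(\eta)\bigl(f_i(\eta)-\varphi_i(k)\bigr)^2\preceq\cE(f).
\end{equation}
If $k-1$ and $k$ belong to $\cK$, then $\xi^k$ has a neighbor in $\Omega(k-1)$. By \eqref{eq:neigh} and \eqref{eq:climb}, $(\varphi_i(k)-\varphi_i(k-1))^2\preceq e^{E(k)}\cE(f)$. Adding at most $N$ such increments gives
\begin{equation}\label{eq:s2}
\bigl(\varphi_i(k)-\varphi_i(k^*)\bigr)^2\preceq e^{E[k,k^*]}\cE(f).
\end{equation}
On the orbit of $\xi^s$, we have $R(\eta_1+\eta_i)\le R(s)+K\ell$ for $i\ge2$. So \eqref{eq:swap} and Jensen's inequality give $(\varphi_i(s)-\varphi_1(s))^2\preceq e^{E(s)+R(s)}\cE(f)$. Combined with \eqref{eq:s2} for $k=s$, this yields
\begin{equation}\label{eq:s3}
\bigl(\varphi_i(k^*)-\varphi_1(k^*)\bigr)^2\preceq e^{U_2+\min E}\cE(f).
\end{equation}
Finally, Lemma \ref{lm:merge} applied to $f-\varphi_1(k^*)$ shows that
\[
\|f-\varphi_1(k^*)\|^2\preceq\cE(f)+\sum_{i=1}^n\sum_{k\in\cK}\sum_{\eta\in\Omega(k)}\mu(\eta)\bigl(f_i(\eta)-\varphi_1(k^*)\bigr)^2 .
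\]
By \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and $\mu(\Omega(k))\le e^{-E(k)}$, the right-hand side is $\preceq(e^{U_1}+e^{U_2})\cE(f)$.
\end{proof}

\subsection{Upper bounds}

Under \eqref{eq:kernel}, Lemma \ref{lm:comp} gives $\log T_n=\log T_n^*+O(\log n)$. It remains to choose $k^*$ and $s$ in Proposition \ref{prop:paths}.

\medskip

\textit{Transition.} Since $E$ is increasing beyond $x_n+O(1)$, only the values $k\le Kw_n$ matter in $U_1$ and in $\min E$. We can thus use \eqref{eq:EF}.
\begin{itemize}
\item If $C=C'_\epsilon$, take $k^*=s=0$. As $F$ is increasing, $U_1$ and $U_2$ are $o(v_n)$. This settles the case, because $T_n\ge1/(6G)$ by Lemma \ref{lm:comp}.
\item If $C'_\epsilon<C\le C_\epsilon$, take again $k^*=s=0$. Then $U_2=o(v_n)$ and $U_1/v_n\to F(y_-)-F(y_+)$, which is $\Gamma(C)$ by Lemma \ref{lm:gamma}.
\item If $C>C_\epsilon$, take $k^*=\lfloor y_+w_n\rfloor$. Then $U_1/v_n\to F(y_-)-F(0)$, which is at most $\Gamma(C)$ by \eqref{eq:Delta}. The choice $s=0$ gives $U_2/v_n\to F(y_-)-F(y_+)$. The choice $s=\lfloor yw_n\rfloor$ with $y\ge y_-$ gives $U_2/v_n\to F_2(y)-F(y_+)$, because $F\le F(y)\le F_2(y)$ between $y$ and $y_+$. The best of these choices gives $\Gamma(C)$.
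\end{itemize}

\textit{Maximal jump range.} Take $k^*=s=\lceil N-M_0\rceil=x_n+O(1)$, and let $M_1=N-k^*=\rho n+O(1)$. The function $E$ is increasing beyond $k^*$. For $k\le j\le k^*$ in $\cK$, the concavity of $V$ and the convexity of $I$ give
\[
E(j)-E(k)\le\Psi(j-k),\qquad\text{where}\quad\Psi(t)=V(t)-I(M_1+t)+I(M_1).
\]
The function $\Psi$ is concave and vanishes at $0$. By \eqref{eq:gauss}, if $K$ is large, then $\Psi(Kw_n)<0$ and $\Psi=O(v_n)$ on $[0,Kw_n]$. Hence $U_1=O(v_n)=o(x_n^{1-\epsilon})$. Since $E(k^*)-\min E\le U_1$, we get
\[
U_2\le U_1+R(k^*)=\bigl(q(2^\epsilon-1)+o(1)\bigr)x_n^{1-\epsilon}.
\]

\subsection{Lower bounds and proof of Corollary \ref{cor:exit}}

We use the sets \eqref{eq:sets}, with $\kappa_n=\lfloor y_-w_n\rfloor$ at the transition and $\kappa_n=\lfloor w_n\rfloor$ in the maximal jump range. Let $(\eta(t))_{t\ge0}$ be the process started from $\pi(\,\cdot\mid\cA)$, and let $\tau$ be its exit time from $\cA$. By symmetry, $\pi(\cA)\le1/2$. So the smallest eigenvalue of $-L$ with Dirichlet condition outside $\cA$ is at least $1/(2T_n)$. Besides, by reversibility, the stationary process jumps into $\cB_i$ at a mean rate at most $Gn\,\pi(\cB_i)$. These two facts give, for $t>0$ and $i\in\{1,2\}$,
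\begin{equation}\label{eq:exit}
\p(\tau>t)\le e^{-t/(2T_n)},\qquad\p\bigl(\tau\le t,\ \eta(\tau)\in\cB_i\bigr)\le Gnt\,\frac{\mu(\cB_i)}{\mu(\cA)}.
\end{equation}
Since $\eta(\tau)\in\cB_1\cup\cB_2$, the choice $t=2T_n$ yields
\begin{equation}\label{eq:bottle}
T_n\ge\frac cn\,\frac{\mu(\cA)}{\mu(\cB_1\cup\cB_2)}.
\end{equation}

\textit{Transition.} As $\cA$ contains $\Omega(\lfloor y_+w_n\rfloor)$, Lemma \ref{lm:local} gives $\log\mu(\cA)\ge-(F(y_+)+o(1))v_n$. We bound $\mu(\cB_1)$ and $\mu(\cB_2)$ with Lemma \ref{lm:upper}. Since $y^2\ge\sum_iy_i^2$,
\[
\cF(\eta)-F(0)\ge\sum_i\bigl(F(y_i)-F(0)\bigr).
\]
On $\cB_1$, all the $y_i$ lie in $[0,y_-]$, where $F\ge F(0)$, and one of them equals $y_--o(1)$. So $\cF\ge F(y_-)-o(1)$ on $\cB_1$. On $\cB_2$, we have $y\ge y_-$ and $\max_iy_i\le(y+1/w_n)/2$. Hence
\[
\sum_iy_i^{1-\epsilon}\ge y\,(\max\nolimits_iy_i)^{-\epsilon}\ge(1-o(1))2^\epsilon y^{1-\epsilon},
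\]
and $\cF\ge(1-o(1))F_2(y)$ uniformly on $\cB_2$. It follows that
\begin{equation}\label{eq:barriers}
\log\frac{\mu(\cB_i)}{\mu(\cA)}\le-(\Gamma_i-o(1))v_n,\qquad\Gamma_1=F(y_-)-F(y_+),\quad\Gamma_2=\Gamma_1+\Delta(C).
\end{equation}
As $\Gamma(C)=\min(\Gamma_1,\Gamma_2)$, inequality \eqref{eq:bottle} completes the proof of Theorem \ref{tm:slow}.

To prove Corollary \ref{cor:exit}, fix $\delta>0$ and let $t_\pm=e^{(\Gamma(C)\pm\delta)v_n}$. By \eqref{eq:exit}, \eqref{eq:barriers} and Theorem \ref{tm:slow}, we have $t_-<\tau\le t_+$ with probability tending to one. If $\Gamma_i>\Gamma(C)+\delta$, then \eqref{eq:exit} with $t=t_+$ also shows that $\p(\eta(\tau)\in\cB_i)\to0$. By Lemma \ref{lm:gamma}, for $\delta$ small this applies to $i=2$ when $C<C''_\epsilon$, and to $i=1$ when $C>C''_\epsilon$.

\medskip

\textit{Maximal jump range.} The set $\cA$ contains $\Omega(\lfloor x_n\rfloor)$, so $\log\mu(\cA)\ge-(q+o(1))x_n^{1-\epsilon}$ by Lemma \ref{lm:local} and \eqref{eq:gauss}. Fix $\delta\in(0,1)$. For $\eta\in\cB_1\cup\cB_2$, let $s=\sum_ik_i$. If $s\le(1-\delta)x_n$, then \eqref{eq:gauss} and the convexity of $I$ give
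\[
I(N-s)\ge c\,\frac{\delta x_n}{w_n}\,v_n=c\,\delta x_nw_n^{-\epsilon}\gg x_n^{1-\epsilon}.
\]
Otherwise, every $k_i$ is at most $(s+1)/2$, so that
\[
\sum_ik_i^{1-\epsilon}\ge(1-o(1))\,2^\epsilon(1-\delta)^{1-\epsilon}x_n^{1-\epsilon}.
\]
Applying \eqref{eq:upper} and letting $\delta\to0$, we obtain $\log\mu(\cB_1\cup\cB_2)\le-(2^\epsilon q-o(1))x_n^{1-\epsilon}$. With \eqref{eq:bottle}, this completes the proof of Theorem \ref{tm:max}. \qed

\end{document}
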